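# The Price of Non-Separability: Combining Nonconvex Proximal Maps Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods access a sum of functions through the proximal maps of its terms. We ask how accurately the proximal map of a nonconvex sum can be computed in this way, and find a sharp threshold. For two terms with Lipschitz constants $M_1,M_2$ and step size $\mu$, the objective error $\sqrt2\,\mu M_1M_2+\epsilon$ has dimension-free complexity $\Theta(1/\epsilon)$, while the error $\sqrt2\,\mu M_1M_2-\epsilon$ requires exponentially many calls in the dimension. We determine the threshold for any number of terms and for smooth strongly convex losses. No other way of querying the terms separately can cross it with subexponentially many bits. We also show that proximal hulls give the best lower bound that proximal calls can certify in high dimension, and that with two terms even approaching an approximately critical point is exponentially hard.

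## 1 Introduction

Many estimators minimize a smooth loss plus several nonsmooth terms that share their variables. Typically the proximal map of each term is cheap, and that of the sum is not. The proximal average [1, 2] replaces the latter by an average of the former. Yu, Zheng, Marchetti-Bowick and Xing [3] justified this for nonconvex Lipschitz terms, by proving convergence to a critical point of a nearby surrogate problem; see also [4]. Averaging is only one way to combine the maps, however. They can be called repeatedly, at different points and with different step sizes. What is the best that any such method can do?

Three lines of work come close to this question. a). Tight bounds for proximal oracles are known when the terms are convex [5], and then every accuracy is attainable. b). For nonconvex Lipschitz functions there are exponential lower bounds for approaching approximately critical points [6], and for deterministic algorithms under a weaker notion of criticality [7, 8]. These concern *local* oracles. A nonconvex proximal call solves a global problem, and with a single term it defeats these bounds. c). Alistarh and Korhonen [9] reduce set disjointness to minimizing a sum of Lipschitz functions, and [10] proves communication lower bounds for local search on graphs. These works do not locate the accuracy at which hardness begins.

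We make the following contributions, which to our knowledge are new:

- We give a deterministic algorithm that uses only proximal calls and minimizes the objective *globally* up to $\Gamma+O(1/T)$ after $T$ rounds, for an explicit constant $\Gamma$.
- We prove that $\Gamma$ is optimal among randomized algorithms of subexponential cost, whatever they may ask about the individual terms. For the proximal map of a sum, the rate $1/T$ is optimal too.
- We identify, instance by instance, the best lower bound that proximal calls can certify in high ambient dimension. It is expressed by the proximal hulls studied in [3].
- We extend the lower bound of Kornowski and Shamir [6] from local oracles to exact proximal oracles and to arbitrary communication, with only two terms.

Section 2 states the problem and the algorithm. Section 3 collects the tools, Section 4 gives the main theorems, and Section 5 concludes. Proofs are in the supplement.

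## 2 Problem Formulation

We consider the problem of [3], with the weights absorbed into the terms:

$$\min_{w\in\mathbb R^p}\ F(w):=\ell(w)+\sum_{k=1}^K f_k(w).\tag{1}$$

The Moreau envelope is $\mathsf e_f^\nu(y)=\min_z\{f(z)+\frac1{2\nu}\|z-y\|^2\}$. The proximal map $\mathsf P_f^\nu(y)$ is the set of minimizers, and the proximal hull is $\mathsf h_f^\nu=-\mathsf e^\nu_{-\mathsf e_f^\nu}$.

**Assumption 1** *Each $f_k$ is $M_k$-Lipschitz, with $M_k>0$. The function $\ell$ is $\lambda$-strongly convex with $L$-Lipschitz gradient, and $\min\ell=\ell(0)=0$. Either $K\ge2$ or $L>\lambda$.*

The excluded case is solved by one proximal call. The normalization of $\ell$ requires no proximal calls: run gradient descent on $\ell$, translate, and move the small remaining linear part into $f_1$. Put

$$M=\sum_kM_k,\qquad \Delta=M^2/\lambda .$$

The *error* of a point $w$ is $F(w)-\min F$. The origin has error at most $\Delta/2$.

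We allow two kinds of randomized algorithms, both with unlimited computation.

- A *proximal algorithm* makes adaptive calls. A call returns an element of $\mathsf P^\nu_{f_k}(y)$, the value $f_k(y)$, or the pair $(\ell(y),\nabla\ell(y))$, for any chosen $k,y$ and $\nu>0$. The algorithm does not control how ties are broken. Its *cost* is the worst-case number of calls.
- In a *blackboard algorithm*, each of $\ell,f_1,\dots,f_K$ is completely known to one party. The parties write bits on a shared blackboard, and the output is determined by these bits and shared randomness. The *cost* is the worst-case number of bits.

The second model covers every oracle on the individual terms whose answers have finite length.

Our threshold is

$$\Gamma=\min_{b_1,\dots,b_K>0}\Big\{\sum_k\frac{M_k^2}{2b_k}\ :\ (L-\lambda)\sum_kb_k+\sum_{j\ne k}b_jb_k\le\lambda L\Big\},\tag{2}$$

where $\sum_{j\ne k}$ runs over ordered pairs when both indices are free. The minimizer $b$ is unique (Proposition 1). We fix it and put

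$$B=\sum_kb_k,\qquad\theta_k=\frac{b_k}{L+B},\qquad c_k=b_k(1-\theta_k).$$

**Example 1 (Proximal map of a sum)** *When $\lambda=L=1/\mu$, solving (1) means computing $\mathsf P^\mu_{f_1+\dots+f_K}(0)$. Then*

$$\Gamma=\sqrt2\,\mu M_1M_2\quad\text{if }K=2,\qquad\quad \Gamma=\frac{\mu M^2}2\sqrt{1-\frac1K}\quad\text{if all }M_k=\frac MK .$$

*For equal $M_k$ and general $\lambda\le L$,*

$$\Gamma=\frac{M^2}{4\lambda L}\Big(L-\lambda+\sqrt{(L+\lambda)^2-4\lambda L/K}\Big).$$

**Example 2 (Proximal average)** *Let $\lambda=L=1/\mu$, $M_k=M/K$ and $p\ge2$. The proximal average returns the mean $\bar z$ of points $z_k\in\mathsf P^\mu_{Kf_k}(0)$. Its worst-case error is exactly $\mu M^2/2$, the same bound as for returning the origin. Indeed,*

$$F(\bar z)\le\sum_k\Big[f_k(z_k)+\frac{\|z_k\|^2}{2\mu K}\Big]+\frac1K\sum_k\Big[M\|z_k-\bar z\|-\frac{\|z_k-\bar z\|^2}{2\mu}\Big]\le\min F+\frac{\mu M^2}2 .$$

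*Conversely, take points $z_k$ of norm $\mu M$ that sum to zero, a point $z^*$ of slightly larger norm, and $f_k=\frac MK\operatorname{dist}(\cdot,\{z_k,z^*\})$. Then $F(\bar z)=\mu M^2$, while $F(z^*)$ is arbitrarily close to $\mu M^2/2$.*

Algorithm 1 approaches $\Gamma$ as $T$ grows.

**Algorithm 1** Proximal average with feedback.

1. Set $y_k^1=0$ for all $k$.
2. For $t=1,\dots,T$, compute for all $k$
$$z_k^t\in\mathsf P^{1/c_k}_{f_k}(y_k^t),\qquad \bar z^t=\sum_j\frac{c_j}\lambda z_j^t,\qquad y_k^{t+1}=y_k^t-\frac{z_k^t-\bar z^t}T .$$
3. Set $x_k=\frac1T\sum_tz_k^t$ for all $k$.
4. For $k=1,\dots,K$ in turn, replace $x_k$ by an element of $\mathsf P^{1/c_k}_{f_k}\Big(\dfrac{\sum_{j\ne k}b_jx_j}{L+B-b_k}\Big)$.
5. Return $\hat w=\sum_k\theta_kx_k$.

The first point $\bar z^1$ is a proximal average, and step 2 continues with dual ascent for Lagrangian decomposition [11]. Without convexity, the averages in step 3 can have poor function values. Step 4 repairs this by the method of conditional expectations.

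## 3 Technical Results

We first record the properties of the weights (proof in Appendix A). Let $\mathbf 1_k$ be the $k$-th basis vector of $\mathbb R^K$.

**Proposition 1** *Problem (2) has a unique minimizer. Its constraint is tight, and $\sum_kc_k=B-(L+B)\|\theta\|^2=\lambda$. There is $\sigma\in(0,M/\lambda]$ such that*

$$M_k=\sigma b_k\|\mathbf 1_k-\theta\|\ \text{ for all }k,\qquad\Gamma=\frac{\sigma^2}2\big(\lambda-L\|\theta\|^2\big).$$

*Moreover, $\sum_kM_k^2/c_k\le\sqrt2\,\Delta$.*

The number $\sigma$ is the radius of our hard instances. Let $U_0,\dots,U_K$ be finite sets of unit vectors, nonempty except possibly for $U_0$, and put

$$f_k=M_k\operatorname{dist}(\cdot,\sigma U_k),\qquad\ell=\frac\lambda2\|\cdot\|^2+\frac{L-\lambda}2\operatorname{dist}^2\big(\cdot,\operatorname{conv}(\sigma U_0\cup\{0\})\big).\tag{3}$$

These functions are nonnegative and semi-algebraic, and they satisfy Assumption 1. If all the sets share a vector, then $\min F\le\lambda\sigma^2/2$. If they are nearly orthogonal, the minimum is larger by almost $\Gamma$ (proof in Appendix B).

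**Proposition 2** *Let $\delta\ge0$, and suppose $|\langle u,u'\rangle|\le\delta$ whenever $u\in U_j$, $u'\in U_k$ and $j\ne k$. Then (3) satisfies*

$$\min F\ge\frac{\lambda\sigma^2}2+\Gamma-\frac72\delta\Delta .$$

Next we define the lower bound against which Algorithm 1 is measured.

**Definition 1 (Hull bound)**

$$D=\sup\Big\{\sum_k\inf_z\Big[f_k(z)+\frac{\kappa_k}2\|z\|^2-\langle\xi_k,z\rangle\Big]\ :\ \kappa_k\ge0,\ \sum_k\kappa_k=\lambda,\ \sum_k\xi_k=0\Big\}.\tag{4}$$

Evaluating all the brackets at one point shows that $D\le\min F$. By concavity we may restrict to $\kappa_k>0$, and then each infimum is found by one proximal call and one value call. The function $\mathsf h_f^{1/\kappa}+\frac\kappa2\|\cdot\|^2$ is the closed convex hull of $f+\frac\kappa2\|\cdot\|^2$ [12, Example 11.26]. Fenchel duality therefore gives

$$D=\sup_{\kappa_k>0,\ \sum_k\kappa_k=\lambda}\ \min_w\Big\{\frac\lambda2\|w\|^2+\sum_k\mathsf h_{f_k}^{1/\kappa_k}(w)\Big\},$$

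which explains the name. There is also a description by moments (proof in Appendix C).

**Proposition 3** *$D$ is the infimum of $\sum_k\mathbb Ef_k(Z_k)+\frac\lambda2(\|m\|^2+\rho^2)$ over vectors $m$, numbers $\rho\in[0,2M/\lambda]$, and finitely supported random vectors $Z_k$ with $\mathbb EZ_k=m$ and $\mathbb E\|Z_k-m\|^2\le\rho^2$.*

Our last tool uses one extra variable to confine a proximal call, of any step size, to a predictable region (proof in Appendix D). Let $\tau(r)=\min\{|r|,4\}$.

**Proposition 4** *Let $g$ be $G$-Lipschitz on $\mathbb R^d\times[0,\infty)$, with $G>0$, and let $\varphi(y,r)=g(y,\tau(r))-100G\tau(r)$. Let $(y',r')\in\mathsf P^\nu_\varphi(y,r)$ and $\hat r=|r|+100G\nu$. Then either $|r'|\ge4$, or*

$$\|y'-y\|\le\hat r/100\quad\text{and}\quad\big||r'|-\hat r\big|\le\hat r/100 .$$

## 4 Theoretical Justification

We begin with the guarantee for Algorithm 1 (proof in Appendix E).

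**Theorem 1** *Under Assumption 1, Algorithm 1 makes $K(T+1)$ proximal calls. However ties are broken,*

$$F(\hat w)\le D+\Gamma+\frac{3\Delta}T\le\min F+\Gamma+\frac{3\Delta}T .$$

Neither the constant nor the rate can be improved (proof in Appendix F). An algorithm *achieves* an error if it does so with probability at least $2/3$ on every instance with the given $p,\lambda,L,M_1,\dots,M_K$.

**Theorem 2** *The following hold for both proximal and blackboard algorithms.*

*i). There is an absolute constant $C$ such that, if $\epsilon\in(0,1]$ and $p\ge C\epsilon^{-2}\log(2K/\epsilon)$, achieving error $\Gamma-\epsilon\Delta$ costs at least $e^{\epsilon^2p/100}$.*

*ii). Fix $K\ge2$, $\lambda=L$ and $M_1,\dots,M_K$. There are $C_1,C_2>0$ such that, for small $\epsilon>0$ and $p\ge C_1/\epsilon$, achieving error $\Gamma+\epsilon$ costs at least $C_2/\epsilon$.*

As in [9], we place a disjointness instance on a packing. The transition at $\Gamma$ reflects a classical fact about spherical codes [13]. Exponentially many unit vectors can be nearly orthogonal, but only $O(1/\epsilon)$ can have all pairwise inner products below $-\epsilon$.

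It also follows that $\Gamma$ is the largest possible duality gap $\min F-D$ when $p\ge K$. Theorem 1 gives the upper bound. Equality holds in (3) with $U_0=\emptyset$ and $U_k=\{\pm\mathbf 1_k\}$, by Propositions 2 and 3.

The next result shows that the duality gap of *every* instance is an obstruction, once there are unused coordinates (proof in Appendix G). It is similar in spirit to the symmetry gap of submodular optimization [14].

**Theorem 3** *Take any instance on $\mathbb R^d$ with $\lambda=L$. Regard it as an instance on $\mathbb R^{d+p}$, with $\ell=\frac\lambda2\|\cdot\|^2$ and with $f_k$ independent of the new coordinates. For each $\epsilon\in(0,1]$ there is a random instance $\tilde F=\ell+\sum_k\tilde f_k$, with the same Lipschitz bounds $M_k$, such that:*

*i). $\min\tilde F\le D+\epsilon\Delta$ always;*

*ii). for any proximal algorithm of cost $N$, with probability at least $1-Ne^{-\epsilon p/8}$, all its queries on the given instance have the same values and the same proximal sets on both instances.*

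Thus subexponentially many calls cannot certify that $\min F>D+\epsilon\Delta$. On the other hand, $2K$ well-chosen calls certify any lower bound below $D$.

Finally we turn to critical points, the goal in [3], and take $\ell=0$. With a single term one call suffices: any $z\in\mathsf P^\nu_f(0)$ has the subgradient $-z/\nu$, whose norm is at most $\sqrt{2(f(0)-\inf f)/\nu}$. With two terms the cost is exponential (proof in Appendix H). We use the Clarke subdifferential $\partial^c$. It contains the limiting subdifferential of [3], so the result covers both.

**Theorem 4** *There is an absolute constant $C$ with the following property for $p\ge C$. Consider coercive sums $F=f_1+f_2$ on $\mathbb R^p$, where each $f_k$ is semi-algebraic and $C$-Lipschitz with $f_k(0)-\inf f_k\le C$. Suppose a proximal or blackboard algorithm of cost $N$ returns at most $N$ points. Suppose that on every such instance, with probability at least $2/3$, one of them is within distance $1/8$ of a point $z$ with*

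$$\operatorname{dist}(0,\partial^cF(z))<1/6 .$$

*Then $N\ge e^{p/300}$. This remains true if a call returns the whole set $\mathsf P^\nu_{f_k}(y)$, or the germ of $f_k$ at $y$.*

Germs determine the answers of every local oracle, so this model contains that of [6]. The theorem is consistent with the convergence result of [3], which concerns the surrogate. It is also consistent with the tractability of the weaker Goldstein criticality [15]. It does show that no schedule of step sizes lets the proximal average approach critical points of the original problem in subexponential time, in the worst case.

## 5 Conclusions

We determined how accurately a nonconvex sum can be minimized through the proximal maps of its terms. A short algorithm approaches the threshold $\Gamma$, and going below it has exponential cost, even with arbitrary questions about the individual terms. For two terms of equal size, the worst-case error of the proximal average exceeds the optimum by exactly a factor $\sqrt2$. For many equal terms, the optimal guarantee tends to the trivial one.

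Our hard instances have exponentially many pieces, so better guarantees remain possible for structured terms such as truncated hinge losses. We have not determined the optimal dependence on $K$ of the cost above the threshold.

# Supplement

We use three standard facts. Write $[n]=\{1,\dots,n\}$.

**Fact 1** If $f$ is $G$-Lipschitz and $z\in\mathsf P^\nu_f(y)$, then $\|z-y\|\le\nu G$. Otherwise, moving $z$ slightly towards $y$ would decrease the proximal objective.

**Fact 2** Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, $\Pr(\langle u,y\rangle>\delta\|y\|)\le e^{-\delta^2p/2}$ for each $y$. A union bound gives $n=\lfloor e^{\delta^2p/4}\rfloor$ unit vectors in $\mathbb R^p$ with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$.

**Fact 3** Let $k\ge2$ parties hold subsets of $[n]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. A blackboard protocol with shared randomness that decides which case holds, with error at most $1/3$, needs $\Omega(n/k)-O(\log(kn))$ bits.

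Fact 3 is [16, Theorem 1.2], combined with majority voting and Newman's removal of shared randomness [17].

## A Proof of Proposition 1

A bound on the objective of (2) keeps every $b_k$ away from zero. Since $K\ge2$ or $L>\lambda$, the constraint then bounds every $b_k$ above. So a minimizer exists. It is unique because, in the variables $\log b_k$, the constraint is convex and the objective is strictly convex. The constraint is tight, since otherwise we could scale $b$ up. Hence

$$\sum_kc_k=B-(L+B)\|\theta\|^2=\frac{LB+\sum_{j\ne k}b_jb_k}{L+B}=\lambda .$$

It follows that

$$(L+B)\|\mathbf 1_k-\theta\|^2=L-\lambda+2(B-b_k).$$

The right side is the $k$-th partial derivative of the constraint, and it is positive. By Lagrange's rule it is proportional to $M_k^2/b_k^2$. Thus $M_k=\sigma b_k\|\mathbf 1_k-\theta\|$ for some $\sigma>0$, and

$$\Gamma=\frac{\sigma^2}2\sum_kb_k\|\mathbf 1_k-\theta\|^2=\frac{\sigma^2}2\big(B-(2L+B)\|\theta\|^2\big)=\frac{\sigma^2}2\big(\lambda-L\|\theta\|^2\big).$$

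Since $\sum_{j\ne k}\theta_j\le1-\theta_k$, we have

$$1-\theta_k\le\|\mathbf 1_k-\theta\|\le\sqrt2(1-\theta_k),\qquad\|\mathbf 1_k-\theta\|_1\le2(1-\theta_k).\tag{5}$$

Therefore $\sigma c_k\le M_k\le\sqrt2\sigma c_k$. Summing the first inequality gives $\sigma\lambda\le M$. The second gives $\sum_kM_k^2/c_k\le\sqrt2\sigma M\le\sqrt2\Delta$. ∎

## B Proof of Proposition 2

Fix $w$. Choose $v_k\in U_k$ with $f_k(w)=M_k\|w-\sigma v_k\|$, and put $v=\sum_k\theta_kv_k$. For any $a\in\mathbb R^K$,

$$\Big\|\sum_ka_kv_k\Big\|^2\le\|a\|^2+\delta\sum_{j\ne k}|a_ja_k|.\tag{6}$$

With (5), this gives $\|v_k-v\|\le\sqrt{1+4\delta}\,\|\mathbf 1_k-\theta\|$. So $\sigma b_k(v_k-v)$ has norm at most $(1+2\delta)M_k$, and

$$(1+2\delta)f_k(w)\ge\sigma b_k\langle v_k-v,\sigma v_k-w\rangle .$$

Let $y$ be the projection of $w$ onto $\operatorname{conv}(\sigma U_0\cup\{0\})$. Then $\langle v,y\rangle\le\sigma\delta\sum_k\theta_k$. Applying $\frac12\|x\|^2\ge\sigma\langle v,x\rangle-\frac{\sigma^2}2\|v\|^2$ to $x=w$ and to $x=w-y$ yields

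$$\ell(w)\ge L\sigma\langle v,w\rangle-\frac{L\sigma^2}2\|v\|^2-(L-\lambda)\sigma^2\delta\sum_k\theta_k .$$

Add these inequalities and use $\ell\ge0$. The terms in $w$ cancel, because $\sum_kb_k(v_k-v)=Lv$. We obtain

$$(1+2\delta)F(w)\ge\sigma^2\Big[B-\big(\tfrac32L+B\big)\|v\|^2-(L-\lambda)\delta\sum_k\theta_k\Big].$$

The constraint in (2) gives

$$(L+B)\sum_{j\ne k}\theta_j\theta_k+(L-\lambda)\sum_k\theta_k=\frac{\lambda L}{L+B}\le\lambda .$$

Bounding $\|v\|^2$ by (6) and using Proposition 1, we get

$$(1+2\delta)F(w)\ge V-\tfrac32\delta\lambda\sigma^2,\qquad V:=\sigma^2\Big(\lambda-\frac L2\|\theta\|^2\Big)=\frac{\lambda\sigma^2}2+\Gamma .$$

Since $0\le V\le\lambda\sigma^2\le\Delta$, dividing by $1+2\delta$ gives $F(w)\ge V-\frac72\delta\Delta$. ∎

## C Proof of Proposition 3

Define

$$\hat f_k(m,s)=\inf\{\mathbb Ef_k(Z):\ \mathbb EZ=m,\ \mathbb E\|Z\|^2\le s\},$$

over finitely supported $Z$. Mixing distributions shows that $\hat f_k$ is convex. Its domain is $\{s\ge\|m\|^2\}$, and there it is at least $f_k(0)-M_k\sqrt s$.

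These functions are proper and their domains have a common interior point. Hence the conjugate of their sum is the infimal convolution of their conjugates [18, Theorem 16.4]. At $(0,-\lambda/2)$, this says

$$\inf_{m,s}\Big[\sum_k\hat f_k(m,s)+\frac{\lambda s}2\Big]=\sup_{\sum\kappa_k=\lambda,\ \sum\xi_k=0}\ \sum_k\inf_{m,s}\Big[\hat f_k(m,s)+\frac{\kappa_ks}2-\langle\xi_k,m\rangle\Big].$$

The $k$-th infimum on the right is $-\infty$ if $\kappa_k<0$. Otherwise it equals the $k$-th infimum in (4). So both sides equal $D$.

Now write $s=\|m\|^2+\rho^2$. We have $\sum_k\mathbb Ef_k(Z_k)\ge\sum_kf_k(m)-M\rho$. Thus any choice with $\rho>2M/\lambda$ is worse than $\rho=0$, $Z_k=m$. ∎

## D Proof of Proposition 4

Fact 1, applied to $\varphi(\cdot,r')$, gives $\|y'-y\|\le G\nu\le\hat r/100$. Suppose $|r'|<4$. Since $\varphi$ is even in its last variable, $t=|r'|$ minimizes over $[0,4]$ the function

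$$g(y',t)-100Gt+\frac{(t-|r|)^2}{2\nu}=g(y',t)+\frac{(t-\hat r)^2}{2\nu}+\text{constant}.$$

A small move of $t$ towards $\hat r>0$ stays in $[0,4]$. As in Fact 1, this forces $|t-\hat r|\le G\nu\le\hat r/100$. ∎

## E Proof of Theorem 1

Put $a_{jk}=b_jb_k/(L+B)$ and

$$\Phi(x_1,\dots,x_K)=\sum_k\Big[f_k(x_k)+\frac{c_k}2\|x_k\|^2\Big]-\frac12\sum_{j\ne k}a_{jk}\langle x_j,x_k\rangle .$$

**The output.** For any $x_1,\dots,x_K$ and $w=\sum_k\theta_kx_k$, smoothness of $\ell$ and the Lipschitz bounds give

$$F(w)\le\frac L2\|w\|^2+\sum_k\Big[f_k(x_k)+\frac{b_k}2\|w-x_k\|^2+\frac{M_k^2}{2b_k}\Big]=\Phi(x_1,\dots,x_K)+\Gamma .\tag{7}$$

**The sweep.** Let $X_1,\dots,X_K$ be independent, with $X_k=z_k^t$ for a uniformly random $t\in[T]$. Their means $m_k$ are the vectors set in step 3.

Suppose the first $k-1$ arguments of $\Phi$ have been replaced by their final values. Average over $X_{k+1},\dots,X_K$. Up to a constant, the result is the following function of the $k$-th argument $z$:

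$$f_k(z)+\frac{c_k}2\|z\|^2-\sum_{j\ne k}a_{jk}\langle x_j,z\rangle ,$$

where the $x_j$ are the current values in step 4. Since $a_{jk}/c_k=b_j/(L+B-b_k)$, step 4 minimizes this function. So no replacement increases the expectation, and (7) gives

$$F(\hat w)\le\Gamma+\mathbb E\Phi(X_1,\dots,X_K).\tag{8}$$

**The feedback.** On $K$-tuples of vectors use the inner product $\langle y,z\rangle_c=\sum_kc_k\langle y_k,z_k\rangle$. The tuple $r^t=(z_k^t-\bar z^t)_k$ is the orthogonal projection of $z^t$ onto $E=\{y:\sum_kc_ky_k=0\}$. Since $y^{t+1}=y^t-r^t/T$, every $y^t$ lies in $E$.

Take $\kappa_k=c_k$ and $\xi_k=c_ky_k^t$ in (4). The infima are attained at $z_k^t$, so

$$\sum_k\Big[f_k(z_k^t)+\frac{c_k}2\|z_k^t\|^2\Big]\le D+\langle y^t,r^t\rangle_c .$$

Next, $m_j-m_k=y_k^{T+1}-y_j^{T+1}$, and therefore

$$-\langle m_j,m_k\rangle\le\tfrac14\|m_j-m_k\|^2\le\tfrac12\big(\|y_j^{T+1}\|^2+\|y_k^{T+1}\|^2\big).$$

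Also $\sum_{j\ne k}a_{jk}\le c_k$ for each $k$. By independence,

$$\mathbb E\Phi\le D+\frac1T\sum_t\langle y^t,r^t\rangle_c+\frac12\|y^{T+1}\|_c^2=D+\frac1{2T^2}\sum_t\|r^t\|_c^2 .\tag{9}$$

The equality follows by expanding $\|y^t-r^t/T\|_c^2$ and telescoping.

Let $R^2=\sum_kM_k^2/c_k$. Fact 1 gives $\|z^t-y^t\|_c\le R$, and projecting onto $E$ gives $\|r^t-y^t\|_c\le R$. From

$$y^{t+1}=\Big(1-\frac1T\Big)y^t-\frac1T(r^t-y^t)$$

we get $\|y^t\|_c\le R$ by induction, and hence $\|r^t\|_c\le2R$. The last term of (9) is at most $2R^2/T\le3\Delta/T$ by Proposition 1. Combine this with (8). ∎

## F Proof of Theorem 2

Keep the notation $V=\lambda\sigma^2/2+\Gamma$.

**Part i).** Take $u_1,\dots,u_n$ from Fact 2 with $\delta=\epsilon/4$, so that $n=\lfloor e^{\epsilon^2p/64}\rfloor$. Let $K+1$ parties hold sets $S_0,\dots,S_K$ as in Fact 3. They first announce whether their sets are empty, since an empty set settles the problem. Otherwise they form (3) with $U_k=\{u_i:i\in S_k\}$.

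A blackboard algorithm can be run directly. A proximal algorithm can be simulated in public, as follows.

- The function $f_k$ is a minimum of the convex functions $M_k\|\cdot-\sigma u_i\|$. Each element of $\mathsf P^\nu_{f_k}(y)$ is the unique proximal point of one of them, with $\sigma u_i$ nearest to $y$. Announcing $i$ reveals that element and the value $f_k(y)$.
- By Carathéodory's theorem, the projection in the definition of $\ell$ lies in the convex hull of at most $p+1$ generators. It is also the projection onto this smaller hull. Announcing those generators reveals $\ell(y)$ and $\nabla\ell(y)$.

Each call is thus answered exactly with $O(p\log n)=O(p^2)$ bits. After the algorithm returns $\hat w$, the parties evaluate $F(\hat w)$ in the same way.

If the sets intersect, then $\min F\le\lambda\sigma^2/2$, so $F(\hat w)\le V-\epsilon\Delta$ with probability at least $2/3$. If they are disjoint, Proposition 2 gives $F(\hat w)\ge V-\frac78\epsilon\Delta$. For an algorithm of cost $N$, Fact 3 therefore gives

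$$(N+K)p^2=\Omega(n/K).$$

When $\epsilon^2p\ge C\log(2K/\epsilon)$ with $C$ large, this implies $N\ge e^{\epsilon^2p/100}$.

**Part ii).** Now $\ell$ is fixed and only $K$ parties are needed. Let $u_1,\dots,u_n$ be the unit vertices of a regular simplex, with pairwise inner products $-\gamma=-1/(n-1)$.

Let $v_1,\dots,v_K$ be distinct vertices. Use $M_kt=\inf_{\beta_k>0}\{\beta_kt^2/2+M_k^2/(2\beta_k)\}$ for $t\ge0$, and minimize over $w$ first. This gives

$$\min_w\Big[\frac L2\|w\|^2+\sum_kM_k\|w-\sigma v_k\|\Big]=\inf_{\beta>0}\big[H(\beta)+\gamma\,\omega(\beta)\big],$$

where

$$H(\beta)=\sum_k\frac{M_k^2}{2\beta_k}+\frac{\sigma^2}2\Big(\sum_k\beta_k-\frac{\sum_k\beta_k^2}{L+\sum_k\beta_k}\Big),\qquad\omega(\beta)=\frac{\sigma^2}2\,\frac{\sum_{j\ne k}\beta_j\beta_k}{L+\sum_k\beta_k}.$$

The same identity holds for orthonormal vectors, with $\gamma=0$. So Proposition 2 with $\delta=0$ gives $H\ge V$. On $\{H\le V+1\}$ all the $\beta_k$ are bounded away from zero. Since $K\ge2$, so is $\omega$. Hence there is $\zeta>0$, independent of $n$, such that disjoint sets give $\min F\ge V+\zeta/n$.

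Take $n=\lfloor\zeta/(2\epsilon)\rfloor$ and $p\ge n$. An algorithm with error $\Gamma+\epsilon$ then decides disjointness as before. The final evaluation takes $O(\log n)$ bits, so a blackboard algorithm must have cost $\Omega(n)$.

For proximal algorithms, break ties by the smallest index. A query then orders $[n]$ publicly, and its answer is determined by the first index in $S_k$. Party $k$ announces the rank $j$ of that index among those not yet known to lie outside $S_k$. This takes $O(\log(2j))$ bits and exposes $j-1$ new non-members.

The ranks announced in $N$ calls, including the final evaluation, thus sum to at most $N+Kn$. By concavity, the simulation uses $O(N\log(2+Kn/N))$ bits. For fixed $K$, Fact 3 forces $N=\Omega(n)$. ∎

## G Proof of Theorem 3

By Proposition 3, choose $m,\rho,Z_k$ for the instance on $\mathbb R^d$, and numbers $a_k>\mathbb Ef_k(Z_k)$, such that

$$\sum_ka_k+\frac\lambda2(\|m\|^2+\rho^2)\le D+\frac{\epsilon\Delta}3 .$$

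Let $\delta=\sqrt\epsilon/2$ and $\rho'=\rho/\sqrt{1-\delta^2}$. Draw $u\in\mathbb R^p$ as in Fact 2, and put

$$z^*=(m,\rho'u),\qquad \phi_k=a_k+M_k\|\cdot-z^*\|,\qquad\tilde f_k=\min\{f_k,\phi_k\}.$$

Each $\tilde f_k$ is $M_k$-Lipschitz. Since $\rho\le2M/\lambda$,

$$\tilde F(z^*)\le D+\frac{\epsilon\Delta}3+2\Delta\frac{\delta^2}{1-\delta^2}\le D+\epsilon\Delta .$$

This proves i).

Call a query point $(y,y')\in\mathbb R^d\times\mathbb R^p$ *good* if $\langle u,y'\rangle\le\delta\|y'\|$. Then $\|y'-\rho'u\|^2\ge(1-\delta^2)\rho'^2=\rho^2$, and so

$$\|(y,y')-z^*\|^2\ge\|y-m\|^2+\rho^2\ge\mathbb E\|y-Z_k\|^2 .\tag{10}$$

The Moreau envelope of $M_k\|\cdot\|$ with parameter $\nu$ is $H(\|\cdot\|^2)$, where $H(t)=t/(2\nu)$ for $t\le\nu^2M_k^2$, and $H(t)=M_k\sqrt t-\nu M_k^2/2$ otherwise. This function $H$ is increasing and concave. By (10) and Jensen's inequality,

$$\mathsf e^\nu_{\phi_k}(y,y')>\mathbb E\big[f_k(Z_k)+H(\|y-Z_k\|^2)\big]\ge\mathsf e^\nu_{f_k}(y,y').$$

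The last step uses $f_k\le f_k(Z_k)+M_k\|\cdot-Z_k\|$ on $\mathbb R^d$. It follows that $\mathsf P^\nu_{\tilde f_k}(y,y')=\mathsf P^\nu_{f_k}(y,y')$ for every $\nu$. The same computation with $H(t)=M_k\sqrt t$ shows that $\phi_k>f_k$ at a good point, so the values agree as well.

The queries made on the given instance are independent of $u$. By Fact 2, all of them are good with probability at least $1-Ne^{-\epsilon p/8}$. ∎

## H Proof of Theorem 4

From [6] we take the idea of a descending channel whose entrance is hidden along an extra coordinate. Here the channel descends only in a direction held by both parties, and the position of its entrance encodes the whole input of the first party.

### H.1 The construction

Take $u_1,\dots,u_n\in\mathbb R^{p-3}$ from Fact 2 with $\delta=1/8$, so that $n=\lfloor e^{(p-3)/256}\rfloor$. Put

$$q_i(x)=4\langle u_i,x\rangle-3\|x\| .$$

These functions are $7$-Lipschitz and positively homogeneous. Since $\|u_i+u_j\|\le3/2$ for $i\ne j$,

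$$q_i(x)\le\|x\|,\qquad q_i(x)+q_j(x)\le0\quad(i\ne j).\tag{11}$$

Let $\eta=2^{-n}/8$. For $S\subseteq[n]$ let $s_S=\sum_{i\in S}2^{-i}$; these numbers are at least $8\eta$ apart. Put

$$\chi(t)=\tfrac16\min\{7(t+\eta),\,23\eta-t\}.$$

This function vanishes at $-\eta$, rises with slope $7/6$ to the value $3.5\eta$ at $2\eta$, and then falls with slope $-1/6$.

Let $I_0=[2,\infty)$, $I_n=[0,8\cdot2^{-n}]$, and $I_j=[2\cdot2^{-j},8\cdot2^{-j}]$ for $0<j<n$. Write $[t]_I$ for the projection of $t$ onto $I$. For $s\in\mathbb R$ and $r\ge0$ define

$$W_S(x,r)=\sum_{i\in S}\big(\min\{q_i(x),1\}-\eta-r\big)_+,$$

$$R_S(x,s,r)=\sum_{S'\subseteq[n]:\ S'\cap S\ne\emptyset}\Big(\chi\big(q_{\min(S'\cap S)}(x)\big)-|s-s_{S'}|-r\Big)_+,$$

$$\Lambda_S(s,r)=\sum_{j=0}^n\big[\,|s-s_{S\cap[j]}|+r\,\big]_{I_j}.$$

At any point, at most one term of $W_S$ is nonzero, by (11). The term $S'$ of $R_S$ vanishes outside the slab $\{|s-s_{S'}|+r\le3.5\eta\}$, and these slabs are at least $\eta$ apart.

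For $\Lambda_S$, put $\varrho=|s-s_S|+r$. The argument of its $j$-th term differs from $\varrho$ by at most $2^{-j}$. So a term with $0<j<n$ is locally constant unless $2^{-j}\le\varrho\le9\cdot2^{-j}$, and at most six terms vary near any point.

Consequently, for any sets $S_1,S_2$, the functions

$$g_1=2\Lambda_{S_1}-\tfrac23W_{S_1},\qquad g_2=\|x\|-\tfrac23W_{S_2}-R_{S_2}$$

are $G$-Lipschitz in $(x,s,r)$ for an absolute constant $G\ge1$. For $r\ge4$ they do not depend on the sets. On $\mathbb R^p$, with variables $(x,s,r_1,r_2)$, define

$$f_k=g_k(x,s,\tau(r_k))-100G\tau(r_k)+200G|r_{3-k}|,\qquad k=1,2.$$

Each $f_k$ depends only on $S_k$. It is semi-algebraic and Lipschitz with an absolute constant. Also $f_k\ge-2-400G$ and $f_k(0)\le20$, and $F=f_1+f_2$ is coercive.

### H.2 Approximately critical points reveal the common element

**Lemma 1** *If $S_1\cap S_2=\{i\}$ and $\operatorname{dist}(0,\partial^cF(x,s,r_1,r_2))<1/6$, then $q_i(x)\ge1$.*

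**Proof:** The Clarke subdifferential is the convex hull of the limits of gradients, and any null set may be discarded [19, Theorem 2.5.1]. Suppose $q_i(x)<1$. In each case below we find a unit vector whose inner product with all these limits is at least $1/6$.

*Case 1: some $r_k\ne0$.* Nearby, the derivative of $F$ in the direction of increasing $|r_k|$ is at least $200G-100G-G\ge1$.

*Case 2: $r_1=r_2=0$ and $s\ne s_{S_1}$.* Consider $\Lambda_{S_1}$ at nearby points, where $r<2^{-n}$. If its term $j<n$ is not clipped, then $|s-s_{S_1\cap[j]}|>2^{-j}$. The $s$-derivative of that term is therefore $\operatorname{sign}(s-s_{S_1})$. The same derivative formula holds for $j=n$.

Term $j$ is not clipped when $3\cdot2^{-j}<\varrho<7\cdot2^{-j}$. The upper restriction is unnecessary for $j=0$, and the lower one for $j=n$. These ranges cover $(0,\infty)$, so at least one term is not clipped. Since $R_{S_2}$ is $1$-Lipschitz in $s$, we get $\operatorname{sign}(s-s_{S_1})\,\partial_sF\ge2-1=1$ nearby.

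In the remaining cases $r_1=r_2=0$ and $s=s_{S_1}$. Nearby, the only term of $R_{S_2}$ that can be nonzero is $S'=S_1$, and it uses $q_i$. At almost every nearby point, with first component $x'$,

$$\nabla_xF=\frac{x'}{\|x'\|}-\sum_j\psi_j\nabla q_j(x'),$$

where $\psi_j$ is the slope of $\frac23W_{S_1}+\frac23W_{S_2}+R_{S_2}$ with respect to $q_j$.

*Case 3: $-\eta<q_i(x)<1$.* By (11), $q_j(x)<\eta$ for $j\ne i$, so these $\psi_j$ vanish nearby. If $q_i(x)<2\eta$, then $R_{S_2}$ contributes $7/6$ to $\psi_i$, and the other contributions are nonnegative. If $q_i(x)\ge2\eta$, the two $W$ terms contribute $4/3$ and $R_{S_2}$ contributes at least $-1/6$. Thus $\psi_i\ge7/6$, and

$$\langle\nabla_xF,u_i\rangle\le1+3\psi_i-4\psi_i\le-1/6 .$$

*Case 4: $q_i(x)\le-\eta$.* Then $x\ne0$, and nearby $q_i<0$ and $\psi_i\ge0$. At most one other $\psi_j$ is nonzero, and it equals $2/3$. By homogeneity and (11),

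$$\Big\langle\nabla_xF,\frac{x'}{\|x'\|}\Big\rangle=1-\sum_j\psi_j\frac{q_j(x')}{\|x'\|}\ge\frac13 .$$

Letting $x'\to x$ completes the proof. ∎

### H.3 Every call has a short answer

**Lemma 2** *For any public query, party $k$ can reveal the whole proximal set of $f_k$, or its germ at the query point, with $O(\log n)$ bits.*

**Proof:** Given a centre $(\hat x,\hat s,\hat r)$ with $\hat r\ge0$, consider the box

$$Q=\Big\{(x,s,r):\ r\ge0,\ \ \|(x,s)-(\hat x,\hat s)\|\le\frac{\hat r+\eta}{100},\ \ |r-\hat r|\le\frac{\hat r+\eta}{100}\Big\}.$$

The germ of $f_k$ at a point is determined by the restriction of $g_k$ to one such box.

The same holds for a proximal call. The variable $r_{3-k}$ separates, and its proximal map is public. By Proposition 4, every minimizer either has $|r_k|\ge4$, where $f_k$ is public, or has $(x,s,|r_k|)$ in a box determined by the query. Minimizing over the union of these two regions gives the whole proximal set.

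It remains to describe $W_S$, $R_S$ and $\Lambda_S$ on a public box $Q$.

*The function $W_S$.* If its term $i$ is nonzero somewhere in $Q$, then $q_i(\hat x)>(1-\frac8{100})(\hat r+\eta)>0$. By (11), at most one index has $q_i(\hat x)>0$, and it is public. One bit says whether it belongs to $S$.

*The function $R_S$.* If $Q$ meets a slab, then $\hat r<4\eta$, so the width of $Q$ in $s$ is less than $\eta/10$. Hence $Q$ meets only that slab, and its label $S'$ is public. The party announces $\min(S'\cap S)$, or that the intersection is empty.

*The function $\Lambda_S$.* Put $\hat\varrho=|\hat s-s_S|+\hat r$. Let $J$ be the least $j\in\{0,\dots,n\}$ with $20\cdot2^{-j}\le\hat\varrho$, or $J=n$ if there is none. If $J<n$, then $\varrho\ge\hat\varrho/2\ge10\cdot2^{-J}$ on $Q$. All terms with $j>J$ then equal the upper endpoints of their intervals.

The other terms are determined by $s_{S\cap[J]}$, which is a multiple of $2^{-J}$. It is zero if $J=0$. If $J\ge1$, then $\hat\varrho<40\cdot2^{-J}$, so it lies within $41\cdot2^{-J}$ of $\hat s$. The party announces $J$ and one of at most $83$ possibilities. ∎

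### H.4 The reduction

Let two parties hold $S_1,S_2$ as in Fact 3. They run the algorithm on $f_1,f_2$, using Lemma 2 to answer any calls. For each returned point $(x,s,r_1,r_2)$, at most one index has $q_i(x)>0$. The parties use two bits to test whether it belongs to both sets, and they report an intersection if some test succeeds.

If the sets are disjoint, no test succeeds. Suppose $S_1\cap S_2=\{i\}$. With probability at least $2/3$, some returned point is within $1/8$ of a point satisfying the hypothesis of Lemma 1. That returned point has $q_i(x)\ge1-7/8>0$, so its test succeeds.

The protocol uses $O(N\log n)$ bits. Fact 3 gives $N=\Omega(n/\log n)$, which exceeds $e^{p/300}$ for large $p$. ∎
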